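# Local Variance Determines the Sample Complexity of Change Point Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner makes noisy queries to a piecewise constant function on $K$ actions and must name $N$ of its $m$ change points with error probability at most $\delta$. The optimal cost is known in the limit $\delta\to0$, where only the sizes of the changes matter. We characterize it at every confidence level and for every spacing of the change points. The missing term is a sum, over scales, of the inverse variance of the function around the change points. Our local minimax bounds match up to a constant for each fixed $m$, and up to logarithmic factors for any $m$ when $N=m$. They show that nearby changes are hard to find only when they almost cancel, so bounds based on spacing can be exponentially too large. We also give a policy that needs no information about the environment. For fixed $m$, and up to iterated logarithms, it is optimal in all monotone environments and loses at most a factor $\log K$ in the others. We prove that this loss is unavoidable.

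## 1 Introduction

Many experiments are run to find the input at which a response jumps. Examples are the load at which a queueing system saturates (Lan et al., 2009) and the position of an underwater cliff (Hayashi et al., 2019). When each measurement is costly, the experimenter needs to know how many measurements a reliable answer will take.

Lazzaro & Pike-Burke (2025b) formulated this as a fixed-confidence bandit problem on $K$ ordered actions. They showed that, as $\delta\to0$, identifying $N$ change points takes $(8+o(1))\sum_{i\le N}\Delta_{(i)}^{-2}\log(1/\delta)$ samples, where $\Delta_{(i)}$ is the size of the $i$th largest change. This is the cost of confirming change points. The cost of finding them disappears in the limit, although it can dominate when $K$ is large. Graf & Thuot (2026) bounded this second cost using the distance from each change point to its nearest neighbor. However, sizes and spacings cannot determine it. In Section 4 we give two environments with the same change points, and sizes equal up to a factor of two, whose complexities are of order $\log K$ and $K$.

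In this paper we identify the quantity that does determine the cost. Let $R(x,s)$ be the residual sum of squares of the best constant fit to the $2s$ mean rewards around a change point $x$. Finding $x$ costs
$$\sum_{s}\frac1{R(x,s)},$$
where $s$ runs up to the distance from the previous change point that we decide to find. Adding the cost of confirmation, and choosing the cheapest $N$ change points, gives an explicit complexity $\Phi$ (Definition 5.1).

We prove a lower bound in terms of $\Phi$ that holds even for a learner who knows all the levels of the function, and all the segment lengths up to a factor of two (Theorem 5.2). We construct a policy for this learner with a matching upper bound (Theorem 5.4). We then remove all prior knowledge with the Multiscale Descent policy (Algorithm 1, Theorem 5.6). Finally, we show that every policy exceeds $\Phi$ by a factor of order $N\log K$ in some environment (Theorem 5.8). Hence no single policy is optimal everywhere, in contrast with the limit $\delta\to0$.

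## 2 Related Work

**Fixed Confidence Pure Exploration.** Track-and-Stop (Garivier & Kaufmann, 2016) is optimal as $\delta\to0$. At moderate confidence further terms appear, already in best arm identification (Simchowitz et al., 2017; Chen et al., 2017). Those terms are exposed by permuting the arms, which would destroy the structure of our problem. We instead take the worst case over a neighborhood of the environment, in the spirit of the local minimax benchmarks of Cai & Low (2015) and Zhu et al. (2016). Our policies separate search from verification, as in Karnin (2016) and Graf & Thuot (2026).

**Change Points Across The Action Space.** Multistage methods for one change point go back to Hall & Molchanov (2003) and Lan et al. (2009). Lazzaro & Pike-Burke (2025a) gave non-asymptotic fixed-budget bounds for that case.

The closest work to ours is by Graf & Thuot (2026). Let $s_x$ be the distance from a change point $x$ to the nearest other one, with $s_x=K$ if there is none. At precision $1/K$, and up to logarithmic factors, their bound on the expected sample complexity is
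$$\max_x\frac K{s_x\Delta_x^2}+\sum_{i\le N}\frac{\log(K/\delta)}{\Delta_{(i)}^2},\tag{1}$$
where the maximum is over all $m$ change points. They also give lower bounds over a class of environments. The energy $s_x\Delta_x^2$ governs offline detection (Verzelen et al., 2023). We show that under bandit feedback it need not describe the difficulty of a given environment.

**Noisy Search and Adaptive Sensing.** Our complexity interpolates between noisy binary search (Burnashev & Zigangirov, 1974; Karp & Kleinberg, 2007) and the search for a short interval on a flat background (Castro & Tánczos, 2015). We borrow several tools:

- Backtracking is from Feige et al. (1994).
- Our elimination tests adapt sequential thresholding (Malloy & Nowak, 2014), biased coin search (Grossman & Moshkovitz, 2016) and Levin's work investment strategy (see Goldreich, 2017).
- Harmonic allocation of a budget appears in Audibert et al. (2010).
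- Comparison with a flat reference environment is a standard lower bound device (e.g. Castro, 2014).

The main new step in our lower bound shows that the costs of different scales and locations add up.

## 3 Problem Setting

There are $K\ge16$ actions, and an environment $v$ is a vector of means $\mu\in[0,1]^K$. Playing action $a$ returns $\mu_a$ plus independent standard Gaussian noise. For convenience we allow all integer actions: playing $a<1$ means playing $1$, and playing $a>K$ means playing $K$.

The change points of $v$ are
$$\underline x^*_v=\{x\in[K-1]:\mu_x\ne\mu_{x+1}\}=\{x_1<\dots<x_m\},$$
and $\Delta_x=|\mu_{x+1}-\mu_x|$. We put $x_0=0$ and call $L_i=x_i-x_{i-1}$, for $i\in[m]$, the *lengths*. The *levels* are the means of the $m+1$ segments, in order. We call $v$ *separated* if every $L_i\ge2$. Separation is needed only for the lower bound in Theorem 5.2.

A policy consists of a sampling rule, a stopping time $\tau$ and a recommended set $\hat{\underline x}_\tau$ of size $N$. Throughout, $\delta\in(0,1/4]$. We use the objective of Lazzaro & Pike-Burke (2025b).

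**Definition 3.1 (Any-$(N,\delta)$ policy).** A policy is Any-$(N,\delta)$ if, in every environment $v$ with at least $N$ change points, it stops almost surely and $\mathbb P_{\pi,v}(\hat{\underline x}_\tau\subseteq\underline x^*_v)\ge1-\delta$.

A policy designed for one environment could simply check its change points, so the cost of search must be measured over nearby environments.

**Definition 3.2 (Local complexity).** The neighborhood $\mathcal N(v)$ consists of the environments on $[K]$ that have the same levels as $v$ and lengths $L_i'\in[L_i/2,2L_i]$ for all $i\in[m]$. We define
$$T^*(v,N,\delta)=\inf_{\pi\ \text{Any-}(N,\delta)}\ \sup_{v'\in\mathcal N(v)}\mathbb E_{\pi,v'}[\tau].$$

We write $u=m-N+1$. The letters $C,c$ denote positive absolute constants, whose values may change from line to line.

## 4 Warm-Up: Two Nearby Change Points

For a finite set of actions $J$, define
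$$R(J)=\min_{\theta\in\mathbb R}\sum_{a\in J}(\mu_a-\theta)^2,\qquad R(x,s)=R\big((x-s,x+s]\big).$$
Thus $R(J)/|J|$ is the variance of the means on $J$.

Consider levels $0,\Delta,\epsilon$ with $0\le\epsilon\le\Delta/2$, and change points at $L$ and $L+w$, where $2\le w\le L$. Suppose we know their position to within $s\ge w$ and want to halve this uncertainty. We can bisect using the net change $\epsilon$, which takes about $\epsilon^{-2}$ samples. Alternatively, we can scan for the middle segment, which takes about $s/(w\Delta^2)$ samples. Since $R(L,s)\asymp w\Delta^2+s\epsilon^2$, the cheaper option costs about $s/R(L,s)$.

Summing over dyadic values of $s$ suggests that
$$T^*(v,2,\delta)\asymp\frac1{\epsilon^2}\log\Big(1+\frac{L\epsilon^2}{w\Delta^2}\Big)+\frac{\log(w/\delta)}{\Delta^2},\tag{2}$$
where the first term is read as $L/(w\Delta^2)$ when $\epsilon=0$. This reasoning is only a heuristic, but (2) is a special case of Corollary 5.5 below.

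Take $\Delta=1$, $w=2$, $L=\lfloor K/2\rfloor$ and a fixed $\delta$. The complexity is of order $K$ when $\epsilon=0$, and of order $\log K$ when $\epsilon=1/2$. The bound (1) is of order $K$ in both cases.

## 5 Identifying Multiple Change Points

**Definition 5.1.** For $S=\{z_1<\dots<z_N\}\subseteq\underline x^*_v$, put $z_0=0$ and $d_j=z_j-z_{j-1}$. Define
$$G(S)=\sum_{j=1}^N\sum_{s=1}^{d_j}\frac1{R(z_j,s)},\qquad H(S)=\sum_{j=1}^N\frac1{\Delta_{z_j}^2},$$
$$\Phi(v,N,\delta)=\min_{S\subseteq\underline x^*_v,\ |S|=N}\big\{G(S)+H(S)\log(1/\delta)\big\}.$$

Since $R(x,1)=\Delta_x^2/2$, we have $G(S)\ge2H(S)$. Moving from $v$ to any member of $\mathcal N(v)$ changes $\Phi$ by a factor of at most five (Appendix A). The neighborhood therefore contains only environments of comparable difficulty.

### 5.1 Instance Dependent Lower Bound

**Theorem 5.2.** *For every separated environment $v$ with $m\ge N$ change points,*
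$$T^*(v,N,\delta)\ge c\,u^{-9}\,\Phi(v,N,\delta).$$

When all change points are sought, $u=1$ and the constant does not depend on their number.

The proof, in Appendix B, randomizes the lengths. At a given location and scale, we slide a block of change points. We show that the policy must then spend a number of samples of order the inverse local variance *away* from all change points. Such samples can be shared between only a few scales, so these costs add up. Sliding is impossible where change points are dense, but we show that dense regions carry at most half of the total cost.

### 5.2 Known Shape: Upper Bound

Both of our policies move through overlapping windows. A *node* at scale $k\ge0$ is a pair $(k,y)$ with center $y\in2^k\mathbb Z$. Its *window* is $(y-4\cdot2^k,\,y+4\cdot2^k]$. For $k\ge1$, its *children* are the 21 nodes $(k-1,y')$ with $|y'-y|\le5\cdot2^k$. A node is *flat* if the means are constant on its window. Put
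$$\kappa=\min\{m,\log K\},\qquad\kappa'=\min\{m\log\log K,\log K\}.$$

**Lemma 5.3.** *Let $B$ be a window at a scale $k<\log_2K$, and let $\alpha\in(0,1/2)$. There are tests, not depending on $m$, that flag a flat $B$ with probability at most $\alpha$ and have the following properties.*

1. *For $p,h\in(0,1]$, $\mathrm{Test}_1(p,h)$ uses at most $C\log(1/\alpha)/(ph^2)$ samples. It flags $B$ with probability at least $1-\alpha$ if at least a fraction $p$ of the pairs in $B\times B$ have means differing by at least $h$.*
2. *For $n>0$, $\mathrm{Test}_2(n)$ uses at most $Cn\log(1/\alpha)$ samples. It flags $B$ with probability at least $1-\alpha$ if $nR(B)/|B|\ge\kappa'$.*

See Appendix C for the proof.

**Stopping rule.** Both policies stop through a routine $\mathrm{Certify}_r$, where $r=1,2,\dots$ indexes the attempt. Its input is $N$ distinct candidates $\hat z_j\in[K-1]$ and numbers $g_j\in(0,1]$. It plays each of $\hat z_j$ and $\hat z_j+1$ exactly $\lceil16g_j^{-2}\log(8Nr^2/\delta)\rceil$ times. It accepts if, for every $j$, the two empirical means differ by more than $g_j/2$.

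By the Gaussian tail bound, each empirical difference is off by $g_j/2$ or more with probability at most $\delta/(4Nr^2)$. Summing over $r$, an incorrect set is ever accepted with probability less than $\delta/2$, in any environment. If $\Delta_{\hat z_j}\ge g_j$ for all $j$, the routine accepts with probability at least $15/16$.

**Sampling rule.** Our first policy, Sweep, is given $v$ and $S$ and is run in an unknown $v'\in\mathcal N(v)$. It finds the points of $S$ from left to right, searching for $z_j$ from scale $\log_2d_j$ downwards. At scales where other change points can interfere, it keeps a short list of windows. At the remaining scales it uses backtracking. The full description and proof are in Appendix D.

**Theorem 5.4.** *For every environment $v$ and every $S\subseteq\underline x^*_v$ of size $N$, Sweep is an Any-$(N,\delta)$ policy and*
$$\sup_{v'\in\mathcal N(v)}\mathbb E_{v'}[\tau]\le C\big(u^2\kappa\log(2m)\,G(S)+H(S)\log(1/\delta)\big).$$

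Together the two theorems give our main result.

**Corollary 5.5.** *For every separated $v$ with $m\ge N$ change points and every $\delta\le1/4$,*
$$c\,u^{-9}\ \le\ \frac{T^*(v,N,\delta)}{\Phi(v,N,\delta)}\ \le\ C\,u^2\min\{m,\log K\}\log(2m).$$

For fixed $m$ this determines the order of the complexity, uniformly over $K$, $\delta$, the positions and the levels. For $N=m$ it does so up to a factor $C\log K\log(2N)$, however many change points there are.

The best change points to look for need not be the largest. Take $N=1$, a bump of height $1/2$ and width two at $K/4$, and a lone change of size $1/10$ at $K/2$. The lone change is the cheapest until $\log(1/\delta)$ is of order $K$.

### 5.3 Unknown Shape: Upper Bound and the Price of Adaptation

Multiscale Descent (MSD) needs only $K$, $N$ and $\delta$. It follows every window that looks non-flat, and doubles its effort until it can certify $N$ change points. Let
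$$\bar k=\lfloor\log_2K\rfloor,\qquad\rho_k=1+\min\{k,\bar k-k\}.$$
All of its tests use $\alpha=1/(2000N\bar k)$.

**Algorithm 1: Multiscale Descent (MSD).** For stages $r=1,2,\dots$:

1. Set $g_z=0$ for all $z\in[K-1]$.
2. Run passes $i=1,2,\dots$, breaking off when the stage has used $2^r$ samples. Pass $i$ is as follows.
   - Set $\mathcal L_{\bar k}=\{(\bar k,0)\}$.
   - For $k=\bar k-1,\dots,0$, let $\mathcal L_k$ consist of $(k,0)$ and those children of $\mathcal L_{k+1}$ that $\mathrm{Test}_2(2^i/\rho_k)$ flags.
   - For each $z\in[K-1]$ with $(0,z)\in\mathcal L_0$, compute an estimate $\hat\Delta_z$ of $\Delta_z$ with accuracy $2^{-i/2}$ and error probability $1/(100i^2|\mathcal L_0|)$. Set $g_z\leftarrow\max\{g_z,\min\{1,\hat\Delta_z-2^{-i/2}\}\}$.
3. Take the $N$ points with the largest $g_z$. If these values are positive and $\mathrm{Certify}_r$ needs at most $2^r$ samples for them, run it. If it accepts, return these points.

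Its guarantee depends on the hardest scale, weighted by $\rho_k$:
$$\Lambda(S)=\max_{x\in S}\ \max_{k\ge0:\,2^k\le x}\frac{\rho_k2^k}{R(x,2^k)}.$$

**Theorem 5.6.** *MSD is an Any-$(N,\delta)$ policy. For every environment $v$ and every $S\subseteq\underline x^*_v$ of size $N$, with $\ell=\log\big(m\log(K\Lambda(S))\big)$,*
$$\mathbb E_v[\tau]\le C\big(m\kappa'\ell^2\Lambda(S)+H(S)\log(1/\delta)\big).$$

**Proposition 5.7.** *For every $v$ and $S$:*

1. *$\Lambda(S)\le C\,G(S)\log K$.*
2. *If $\mu$ is monotone, then $\Lambda(S)\le4G(S)$.*
3. *$\Lambda(S)\le C\max_{x\in S}(\log K+K/s_x)/\Delta_x^2$.*

Both results are proved in Appendix E. For fixed $m$, the factor $m\kappa'\ell^2$ consists of iterated logarithms. Up to this factor, MSD is always within $\log K$ of the local complexity, and it attains the local complexity in every monotone environment. By part 3, and up to the same factor, its bound is never worse than (1). It is exponentially better in the example of Section 4 with $\epsilon=1/2$. It also does not pay for faint change points outside $S$.

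The factor $m\log K$ in the general guarantee is necessary.

**Theorem 5.8.** *There is an absolute constant $K_0$ such that the following holds for $N\ge2$, $K\ge\max\{K_0,N^4\}$ and $\delta\in[1/K,1/4]$. For every Any-$(N,\delta)$ policy $\pi$, there is a separated environment $v$ with exactly $N$ change points such that*
$$\mathbb E_{\pi,v}[\tau]\ge c\,N\log K\cdot\Phi(v,N,\delta).$$

The reason is that a narrow bump can hide next to any change point and at any scale. See Appendix F for the proof.

## 6 Discussion and future work

We have shown that the cost of finding change points is a sum of inverse local variances. For fixed $N=m\ge2$, we have also shown that the price of not knowing the shape is $\log K$, up to iterated logarithms.

Some gaps remain. We have not optimized constants, so our bounds do not recover the asymptotic constant $8$. For large $N=m$, the two sides of Corollary 5.5 differ by logarithmic factors. For large $m-N$, they differ polynomially in $m-N$.

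Some dependence on $m-N$ is necessary for this formula. Take a first segment of length $K/100$, followed by $K/16$ segments of length four, with levels alternating between $0$ and $1$. Every neighbor has a unit change among nine fixed consecutive actions near $K/10$. Hence $T^*(v,1,\delta)\le C\log(1/\delta)$, while $\Phi\ge c\log K$. A sharp theory for such an abundance of change points is open, as is an extension to change surfaces in higher dimensions.

# Appendix

## A Preliminaries

**Change of measure.** Let $P,P'$ be the laws of a policy's history up to a stopping time, under means $\mu$ and $\mu'$. Let $T_a$ count the rewards observed from action $a$. For every event $E$ of this history,
$$\mathrm{kl}\big(P(E),P'(E)\big)\le D(P,P')=\tfrac12\sum_a\mathbb E_P[T_a](\mu_a-\mu'_a)^2\tag{3}$$
(Kaufmann et al., 2016; Garivier et al., 2019). Here $D$ is the KL-divergence and $\mathrm{kl}$ is its Bernoulli version. If the stopping time can be infinite, (3) follows by taking the limit of finite horizons. We also use Pinsker's inequality, $\mathrm{TV}(P,P')\le\sqrt{D(P,P')/2}$.

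**Warping.** Regard $v$ as the step function $f(t)=\mu_{\lceil t\rceil}$ on $\mathbb R$. For $v'\in\mathcal N(v)$, primes denote the corresponding objects in $v'$. Let $\phi$ be the piecewise linear map with $\phi(x_i)=x_i'$ for $0\le i\le m$, and with slope one outside $[0,x_m]$. Its slopes lie in $[1/2,2]$, and $f'\circ\phi=f$.

For a change point $x$ and $s\ge2$, a change of variables gives $R'(x',s)\ge R(x,\lfloor s/2\rfloor)/2$. Also $R'(x',1)=R(x,1)$ and $d_j'\le2d_j$. Hence $G'(S')\le5G(S)$. The same holds with $v$ and $v'$ exchanged, so the two values of $\Phi$ are within a factor of five.

## B Proof of Theorem 5.2

Fix an Any-$(N,\delta)$ policy. Draw $v'\in\mathcal N(v)$ by choosing the $L_i'$ independently and uniformly among the integers in $(L_i/2,L_i]$. Then $L_i'\ge2$, and $\phi$ has slopes in $[1/2,1]$. Let $\mathbb P$ be the joint law of $v'$ and the history, and let $T=\mathbb E[\tau]$, which we may assume is finite. It suffices to find a set $S$ of $N$ change points with
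$$G(S)+H(S)\log(1/\delta)\le Cu^9T.$$

### B.1 Choosing the set

**Lemma B.1.** *There is $S\subseteq\underline x^*_v$ of size $N$ such that $H(S)\log(1/\delta)\le5uT$ and, for every $x_i\in S$,*
$$\mathbb P(\text{the output is correct and contains }x_i')\ge\frac1{4u}.$$

*Proof.* Let $k_i=\mathbb E[T_{x_i'}]\Delta_{x_i}^2/2$ and $U=\{i:k_i<\log(1/\delta)/(10u)\}$. Take any $U_0\subseteq U$ with $|U_0|\le u$. Let $E(U_0)$ be the event that the output contains some $x_i'$ with $i\in U_0$.

Modify $v'$ by giving action $x_i'$ the mean of $x_i'+1$, for each $i\in U_0$. Since $L_i'\ge2$, the new environment has $m$ change points, and these $x_i'$ are not among them. So $E(U_0)$ has probability at most $\delta$ when rewards come from the new environment.

By (3), the divergence between the two joint laws of $v'$ and the history is $\sum_{i\in U_0}k_i<\frac1{10}\log(1/\delta)$. On the other hand,
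$$\mathrm{kl}(\tfrac12,\delta)=\tfrac12\log\frac1{4\delta(1-\delta)}\ge\tfrac1{10}\log\frac1\delta,$$
because the difference of the two sides is decreasing on $(0,1/4]$ and positive at $1/4$. Hence $\mathbb P(E(U_0))\le1/2$.

If $|U_0|=u$, then every correct output triggers $E(U_0)$, so its probability would be at least $3/4$. Thus $|U|<u$, and we may take $U_0=U$. The event $E$ that the output is correct and $E(U)$ fails then has probability at least $1/4$.

The numbers $q_i=\mathbb P(E,\ x_i'\in\hat{\underline x}_\tau)$ are at most $\mathbb P(E)$ and sum to $N\mathbb P(E)$. So the $N$th largest is at least $\mathbb P(E)/u$. Let $S$ correspond to the $N$ largest. Their indices lie outside $U$, which gives
$$T\ge\sum_{x_i\in S}\frac{2k_i}{\Delta_{x_i}^2}\ge\frac{H(S)\log(1/\delta)}{5u}.\qquad\square$$

### B.2 Reduction to thin intervals

Let $\mathcal I$ be the finite family of dyadic intervals $(j2^k,(j+1)2^k]$, with $j\ge1$ and $k\ge0$, that meet $S$. Write $3I$ for the union of $I$ and its two dyadic neighbors of the same length. Define
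$$w(I)=\frac{|I|}{R(3I)},\qquad W=\sum_{I\in\mathcal I}w(I).$$
We first show that
$$G(S)\le2H(S)+2W.\tag{4}$$
Since $R(z_j,s)$ is nondecreasing in $s$, the $j$th inner sum in $G(S)$ is at most $\sum_{k:2^k\le d_j}2^k/R(z_j,2^k)$. The term $k=0$ equals $2/\Delta_{z_j}^2$. For $k\ge1$, let $I$ be the dyadic interval of length $2^{k-1}$ containing $z_j$. It lies in $\mathcal I$ because $z_j\ge2^k$. Also $3I\subseteq(z_j-2^k,z_j+2^k]$, so the term is at most $2w(I)$. Points $z_j$ with $d_j\ge2^k$ are at least $2^k$ apart, so no interval is used twice. This proves (4).

For a power of two $Q\le|I|$, the *$Q$-cells* of $I$ are the $3Q$ dyadic intervals of length $|I|/Q$ in $3I$. Let $\nu_Q(I)$ be the number of them that meet $S$, not counting the first and last cells. Let $M$ be the power of two in $[64u,128u)$. Call $I\in\mathcal I$ *thin* if $|I|\ge M^8$ and $\nu_Q(I)\le6\sqrt Q$ for both $Q=M$ and $Q=M^8$.

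**Lemma B.2.** *The thin intervals have total weight at least $W/2-2M^8H(S)$.*

*Proof.* Every cell $J$ counted by $\nu_Q(I)$ belongs to $\mathcal I$ and satisfies $3J\subseteq3I$. Each action lies in at most three of these sets $3J$, so $\sum_JR(3J)\le3R(3I)$. By Cauchy–Schwarz,
$$\sum_Jw(J)\ge\frac{|I|}Q\cdot\frac{\nu_Q(I)^2}{3R(3I)}=\frac{\nu_Q(I)^2}{3Q}\,w(I).$$
Each $J$ is a $Q$-cell of at most three intervals. Summing over $I$ gives
$$\sum_{I:|I|\ge Q}\nu_Q(I)^2w(I)\le9QW.$$
So, for each of the two values of $Q$, the intervals with $\nu_Q(I)>6\sqrt Q$ have weight at most $W/4$.

Finally, $w(I)\le2|I|/\Delta_x^2$ for any $x\in S\cap I$. Hence the intervals shorter than $M^8$ have weight at most $2M^8H(S)$. $\square$

### B.3 The cost of one thin interval

Fix a thin $I$, and put
$$g=|I|/M,\qquad r=|I|/M^2,\qquad h=|I|/M^8.$$
Only $u-1$ change points lie outside $S$. So at most $6\sqrt M+u+1<M$ of the $M$-cells contain a change point, and at most $7M^4$ of the $M^8$-cells do.

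Choose an $M$-cell without change points in the left third of $3I$, and another in the right third. Call the change points $x_a,\dots,x_b$ between these two cells the *block*. It contains a point of $S$, and
$$L_a>g,\qquad L_{b+1}>g\ \text{ if }b<m,\qquad(x_a-g,\,x_b+g]\subseteq3I.\tag{5}$$
Let $D_I$ be the random set of actions in $(x_a'-r,\,x_b'+r]$ at distance more than $h$ from each of $x_a',\dots,x_b'$.

**Lemma B.3.** *The expected number of plays in $D_I$ is at least $5w(I)/M^5$.*

*Proof.* **Sliding the block.** A *fiber* is a set of environments $v^0,\dots,v^{r-1}$ in the support of the prior, where $v^t$ is obtained from $v^0$ by moving the block $t$ steps to the right. We claim that there are disjoint fibers of total probability at least $1-4/M$.

Suppose $b<m$, and fix all lengths except $L_a'$ and $L_{b+1}'$. This pair is uniform on an integer rectangle with sides $n_1,n_2\ge g/2$. Cut each of its fewer than $n_1+n_2$ antidiagonals into runs of $r$ consecutive points, discarding fewer than $r$ points from each. The discarded fraction is at most $r/n_1+r/n_2\le4/M$. If $b=m$, cut the range of $L_a'$ in the same way. This proves the claim.

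**A reference environment.** Fix a fiber, on which the prior is uniform. Its environments agree outside $B=(x_a^0,\,x_b^{r-1}]$. Let $\theta$ be the average of $\mu$ on $3I$. Define a reference environment that equals $\theta$ on $B$ and agrees with the fiber elsewhere.

For $y\in B$ we have $\mu_y^t=\mu^0_{y-t}$. No length in $v^0$ exceeds the corresponding length in $v$, so (5) gives
$$\sum_{t=0}^{r-1}(\mu_y^t-\theta)^2\le\sum_{y'\in(x_a^0-r,\,x_b^0+r]}(\mu^0_{y'}-\theta)^2\le R(3I).\tag{6}$$

Let $n=\lceil r/(M^2R(3I))\rceil$, so that $n\ge w(I)/M^4$. Truncate the history when the policy stops, or when it selects an action in $B$ for the $n$th time, before that reward is observed. Let $P_*$ and $P_t$ be the laws of this history in the reference environment and in $v^t$. By (3) and (6),
$$\frac1r\sum_tD(P_*,P_t)\le\frac{(n-1)R(3I)}{2r}\le\frac1{2M^2}.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_*,P_t)$ is at most $1/(2M)$.

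**Early plays miss the block.** Let $Z_t$ be the set of integers within distance $h$ of a change point of the block in $v^t$. Then $Z_t=Z_0+t$. Since $\phi$ does not increase distances, $|Z_0|\le7M^4\cdot3h$. So any fixed integer lies in $Z_t$ for at most a fraction $21/M^2$ of the values of $t$.

Let $A_t$ be the event that one of the following occurs in the truncated history.

1. The policy stops, its output meets $[x_a^0,x_b^{r-1}]$, and the smallest output point in this interval lies in $Z_t$.
2. The policy makes $n$ selections in $B$, and more than half of them lie in $Z_t$.

The law $P_*$ does not depend on $t$. Using Markov's inequality for the second case, the average of $P_*(A_t)$ is at most $63/M^2\le1/M$. Hence the average of $P_t(A_t)$ is at most $2/M$.

Suppose that, in $v^t$, the final output is correct and meets the block, and that $A_t$ fails. The only change points of $v^t$ in $[x_a^0,x_b^{r-1}]$ are those of the block. So the policy did not stop within the truncated history, since case 1 would then hold. It therefore made at least $n/2$ plays in $B\setminus Z_t\subseteq D_I$.

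By Lemma B.1, there are at least $n/2$ plays in $D_I$ with probability at least
$$\frac1{4u}-\frac4M-\frac2M\ge\frac{10}M.\qquad\square$$

### B.4 Adding the costs

Fix $v'$ and an action $y$, and let $d$ be the distance from $y$ to the nearest change point of $v'$. Suppose $y\in D_I$. By (5), change points outside the block are at distance at least $g/2-r>h$ from $y$. Hence
$$|I|/M^8<d\le3|I|,$$
which leaves at most $8\log_2M+2$ possible values of $|I|$.

Moreover, $\phi^{-1}(y)\in(x_a-2r,\,x_b+2r]$, which lies in $3I$ viewed as a real interval. This leaves at most three intervals of each length. So each action lies in at most $30\log_2M$ of the sets $D_I$.

Lemmas B.2 and B.3 now give
$$30\log_2M\cdot T\ge\frac5{M^5}\Big(\frac W2-2M^8H(S)\Big).$$
Thus $W\le12M^6T+4M^8H(S)$. By Lemma B.1, $H(S)\le5uT$, and so $W\le Cu^9T$. Together with (4) and Lemma B.1, this proves the theorem. $\blacksquare$

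## C Proof of Lemma 5.3

We construct tests with error probabilities at most $1/4$. A majority vote over $O(\log(1/\alpha))$ independent copies reduces these to $\alpha/2$.

**The elimination scheme.** Fix $\lambda\ge1$ and an integer $w\ge1$. Use $O(\lambda)$ samples to compute an estimate $\hat\theta\in[0,1]$ of the mean of the first action of $B$, accurate to $\lambda^{-1/2}/4$ with probability at least $7/8$.

A *probe* is a set $J\subseteq B$ with a threshold $h_J\in[\lambda^{-1/2},1]$. In round $i=1,2,\dots$, use fresh samples to estimate the average mean $\bar\mu_J$ of each surviving probe, with accuracy $h_J/4$ and error probability at most $8^{-i}/w$. Discard the probe if its estimate is within $h_J/2$ of $\hat\theta$. If no probe remains, do not flag $B$. If the next round would exceed a fixed budget, flag $B$.

When $B$ is flat and $\hat\theta$ is accurate, a probe survives round $i$ with probability at most $8^{-i}/w$. We bound the expected cost of the scheme without a budget in this situation, and set the budget to eight times that bound. By Markov's inequality, a flat window is then flagged with probability at most $1/4$.

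Call a probe a *witness* if $|\bar\mu_J-\hat\theta|\ge h_J$. A witness is never discarded with probability at least $1-\sum_i8^{-i}=6/7$, and in that case $B$ is flagged.

**Scheme A: random actions.** Take $w=1$ and a set $\mathcal H$ of thresholds. For each $\eta\in\mathcal H$, draw $\lceil\lambda\eta^2\rceil\le2\lambda\eta^2$ independent uniform actions of $B$ as singleton probes with threshold $\eta$. In round $i$ such a probe costs $O(i/\eta^2)$, so the budget is $O(\lambda|\mathcal H|)$.

Let $F(\eta)$ be the fraction of $a\in B$ with $|\mu_a-\hat\theta|\ge\eta$. If
$$\lambda\sum_{\eta\in\mathcal H}\eta^2F(\eta)\ge3,\tag{7}$$
then a witness is drawn with probability at least $1-e^{-3}$. So $B$ is flagged with probability at least $\frac67(1-e^{-3})>3/4$.

For $\mathrm{Test}_1(p,h)$, take $\mathcal H=\{h/2\}$ and $\lambda=24/(ph^2)$. If two means differ by at least $h$, one of them is at least $h/2$ from $\hat\theta$. So $F(h/2)\ge p/2$, and (7) holds. This proves part 1.

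For part 2, take $\lambda=13n/\log K$. Let $j_0$ be minimal with $4^{j_0}\ge3|B|$, and let
$$\mathcal H=\{2^j\lambda^{-1/2}:0\le j\le j_0\}\cap(0,1].$$
The budget is $O(n)$. Suppose $nR(B)/|B|\ge\log K$. If some deviation $|\mu_a-\hat\theta|$ is at least $2^{j_0}\lambda^{-1/2}$, that threshold alone gives (7). Otherwise, every deviation $\xi\ge\lambda^{-1/2}$ has a threshold in $(\xi/2,\xi]$. The left side of (7) is then at least $(\lambda R(B)/|B|-1)/4\ge3$.

**Scheme B: dyadic blocks.** Let $\lambda$ be the least power of two that is at least $8n/\log\log K$. The probes are the blocks obtained by repeatedly halving $B$, including $B$ itself, down to *atoms* of length $\max\{1,|B|/\lambda\}$. Put $h_J=\sqrt{|B|/(\lambda|J|)}$. Let $w\le1+\log_2|B|$ be the number of block lengths.

In round $i$, each atom $A$ that lies in a surviving probe receives $\lceil Ci\log(2w)\rceil\,\lambda|A|/|B|$ plays at uniform actions of $A$. A probe $J$ thus receives $\lceil Ci\log(2w)\rceil/h_J^2$ independent sub-Gaussian observations, which gives the required accuracy.

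When $B$ is flat and $\hat\theta$ is accurate, an atom is played in round $i+1$ with probability at most $8^{-i}$, because it lies in $w$ probes. So the budget is $O(\lambda\log(2w))=O(n)$.

Suppose $nR(B)/|B|\ge m\log\log K$, so that $\lambda R(B)/|B|\ge4(m+1)$. One of the at most $m+1$ constant runs in $B$ contributes at least $R(B)/(m+1)$ to $\sum_{a\in B}(\mu_a-\hat\theta)^2$. This run contains a dyadic block $J$ of at least a quarter of its length. Therefore
$$|J|(\bar\mu_J-\hat\theta)^2\ge|B|/\lambda.$$
As $|\bar\mu_J-\hat\theta|\le1$, we have $|J|\ge|B|/\lambda$. So $J$ is a probe, and it is a witness.

$\mathrm{Test}_2(n)$ runs both schemes with majority votes, and flags $B$ if either does. It skips Scheme A if $13n/\log K<1$, and Scheme B if $8n/\log\log K<1$. In those cases the corresponding variance condition cannot hold. This proves part 2. $\blacksquare$

## D Proof of Theorem 5.4

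A node $(k,y)$ is *near* $x$ if $|y-x|\le5\cdot2^k$. The *central node* of $x$ at scale $k$ is the one whose center is closest to $x$, with ties broken to the left. We use three elementary facts.

- **(F1)** If $(k,y)$ is near $x$ and $k\ge1$, the central node of $x$ at scale $k-1$ is one of its children.
- **(F2)** The central node at scale $k$ is near $x$, and its window contains $(x-2^{k+1},x+2^{k+1}]$.
- **(F3)** A non-flat node $(k,y)$ has a change point at distance less than $4\cdot2^k$ from $y$. Any given point is this close to at most eight centers at scale $k$.

### D.1 Tuning the tests

For $j\in[N]$, let $k_j=\lfloor\log_2d_j\rfloor$. We say that we *clamp at $b$* if every play of an action $a\le b$ is replaced by a play of $b+1$. This removes exactly the change points that are at most $b$.

**Lemma D.1.** *For each $j$ and each $0\le k<k_j$, there are $p,h\in(0,1]$, depending only on $v$, $S$, $j$ and $k$, with*
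$$\frac1{ph^2}\le C\kappa\,\frac{2^k}{R(z_j,2^k)}$$
*and the following property. In every $v'\in\mathcal N(v)$, clamped at $z_{j-1}'$, $\mathrm{Test}_1(p,h)$ flags the central node of $z_j'$ at scale $k$ with probability at least $1-\alpha$.*

*Proof.* Let $J=(z_j-2^k,z_j+2^k]$. Choose a median of the means on $J$ that is itself a level. Let $\xi_1\ge\xi_2\ge\cdots$ be the absolute deviations of these means from it, and let $\omega=\max_ii\xi_i^2$.

We have $\sum_i\xi_i^2\le\omega(1+\log K)$. There are at most $m$ distinct nonzero deviations, so also $\sum_i\xi_i^2\le m\omega$. Thus $R(J)\le2\kappa\omega$.

Let $i$ attain the maximum, and put $h=\xi_i$ and $p=i/2^{k+8}$. Then $ph^2=\omega/2^{k+8}$, which gives the stated bound.

Each of the $i$ most deviant actions differs by at least $h$ from at least half of $J$. So at least $i2^k$ pairs in $J\times J$ differ by at least $h$. The map $\phi\times\phi$ shrinks areas by a factor of at most four. Also $\phi(J)$ lies to the right of $z_{j-1}'$ and, by (F2), inside the central window. This window has $2^{k+3}$ actions, so at least a fraction $p$ of its pairs differ by at least $h$. $\square$

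When we search for $z_j'$, all tests at scale $k$ use these parameters. Put $\alpha=c/m^3$ for a small absolute constant $c$.

Call a scale $k\in[1,k_j]$ *busy* if $v$ has a change point whose distance from $z_j$ lies in $(2^{k-2},2^{k+6})$. Call it *quiet* otherwise. There are at most $8(m-1)$ busy scales, and hence at most $8m$ maximal runs of quiet scales. If $k$ is quiet, then $v'$ has no change point whose distance from $z_j'$ lies in $(2^{k-1},2^{k+5})$.

### D.2 Crossing a run of quiet scales

Let $k^+,\dots,k^-+1$ be consecutive quiet scales. A *walk* keeps a stack of nodes, which initially holds one node at scale $k^+$.

In each step, the walk tests all children of the top node. If some are flagged, it pushes the leftmost of them. Otherwise it pops the top node, except that it stays put at the initial node. It returns the first node that it pushes at scale $k^-$.

Let $t_k$ be the deterministic bound on the cost of a step from scale $k$, and let $V_k$ be the number of such steps so far. The walk is aborted once $\sum_kt_k(V_k-1)_+>\sum_kt_k$, where the sums are over the run. Its cost is therefore at most $3\sum_kt_k$.

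**Lemma D.2.** *In $v'\in\mathcal N(v)$, clamped at $z_{j-1}'$, a walk that starts near $z_j'$ returns a node near $z_j'$ with probability at least $1-210\alpha$.*

*Proof.* Every tested window lies within $17\cdot2^{k^+}$ of $z_j'$. Since the scales are quiet, every change point in this range is within $2^{k^-}$ of $z_j'$. By (F3), every non-flat tested node is therefore near $z_j'$.

Call a step *faulty* if it flags a flat child, or if the central node is a child and is not flagged. Given the past, a step is faulty with probability at most $\beta=21\alpha\le1/8$. A non-faulty step pushes only near nodes. By (F1), it always pushes when the top node is near.

Among the steps from scale $k$, let $F_k$ count the faulty ones, and let $P_k$ count those with no push. Set both to zero outside the run. A non-faulty step with no push pops a node that is not near, and that node was pushed by a faulty step. Hence $P_k\le F_k+F_{k+1}$.

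Consider two consecutive steps from scale $k$. Either the first makes no push, or the walk comes back by a pop from scale $k-1$. So
$$(V_k-1)_+\le P_k+P_{k-1}\le F_{k+1}+2F_k+F_{k-1}.$$
The $V_k$ are bounded because of the abort rule, and $\mathbb E F_k\le\beta\,\mathbb EV_k$. It follows that $\max_k\mathbb EV_k\le1/(1-4\beta)\le2$, and then that $\mathbb E(V_k-1)_+\le8\beta$.

By Markov's inequality, the walk is aborted with probability at most $8\beta$. It returns a node that is not near with probability at most $\mathbb EF_{k^-+1}\le2\beta$. $\square$

### D.3 The policy Sweep

The routine $\mathrm{Search}(j,b)$ clamps at $b$. It starts with a list containing the central node of $b$ at scale $k_j$, and descends to scale $0$ as follows.

- At a busy scale, it tests all children of the list and keeps the $8u$ leftmost flagged nodes.
- On a maximal run of quiet scales, it runs a walk from each node of the list and keeps the returned nodes.

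Finally, it considers each $z\in(b,K-1]$ within distance five of a center in the list. It estimates the size of the change at $z$ with accuracy $\Delta_{z_j}/4$ and error probability $\alpha$. It returns those $z$ whose estimate is at least $3\Delta_{z_j}/4$.

In attempt $r$, Sweep sets $A_0=\{0\}$. For $j=1,\dots,N$, it runs $\mathrm{Search}(j,b)$ for every $b\in A_{j-1}$, and lets $A_j$ consist of the $u$ smallest points returned, or all of them if there are fewer. If no $A_j$ is empty, it runs $\mathrm{Certify}_r$ with $\hat z_j=\min A_j$ and $g_j=\Delta_{z_j}/2$. These candidates are strictly increasing. Attempts are repeated until one is accepted.

To ensure that it stops outside $\mathcal N(v)$, Sweep also runs MSD on alternate rounds and returns the first answer produced. This costs a constant factor. Each of the two components errs with probability less than $\delta/2$, and MSD stops almost surely by Appendix E. So Sweep is Any-$(N,\delta)$.

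### D.4 Analysis

Fix $v'\in\mathcal N(v)$ and consider $\mathrm{Search}(j,z_{j-1}')$. Its first node is near $z_j'$, because $z_j'-z_{j-1}'\le2d_j<4\cdot2^{k_j}$.

Suppose that the list contains a near node at a busy scale. Suppose also that the tests flag the central child and no flat child. A flagged node at or to the left of the central node is, by (F3), close to a change point greater than $z_{j-1}'$. If that change point exceeds $z_j'$, the node is also close to $z_j'$ in the sense of (F3). There are at most $u$ change points in $(z_{j-1}',z_j']$, so there are at most $8u$ such nodes. The central node is therefore kept.

On quiet runs we apply Lemma D.2 to one near node of the list. Thus, unless a test, a walk or an estimate fails, the search returns $z_j'$. Moreover, if all final estimates are accurate, every point returned by any $\mathrm{Search}(j,b)$ is a change point of size at least $\Delta_{z_j}/2$.

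These conclusions rely on at most $Cm^3$ events per attempt, each of which fails with conditional probability at most $210\alpha$. By the choice of $\alpha$, they all hold with probability at least $3/4$.

On this event, we show by induction that $z_j'\in A_j$. Rank the change points of $v'$ from left to right. Every point returned for index $j$ has rank at least $j$, since it lies to the right of a point of $A_{j-1}$. The rank of $z_j'$ is at most $m-(N-j)=j+u-1$. So $z_j'$ is among the $u$ smallest points returned.

On the same event, $\mathrm{Certify}_r$ accepts with probability at least $15/16$. Each attempt therefore stops with probability at least $1/2$.

We have $\sum_{k<k_j}2^k/R(z_j,2^k)\le2\sum_{s\le d_j}1/R(z_j,s)$, and $H(S)\le G(S)$. For each $j$ there are at most $u$ searches, each with lists of size at most $8u$. So attempt $r$ costs at most
$$Cu^2\kappa\log(2m)\,G(S)+CH(S)\log(8Nr^2/\delta).$$
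Multiplying by $2^{1-r}$ and summing over $r$ proves the theorem. $\blacksquare$

## E Proofs of Theorem 5.6 and Proposition 5.7

### E.1 Theorem 5.6

The error probability is controlled by $\mathrm{Certify}_r$, and almost sure stopping will follow from the bound on $\mathbb E[\tau]$. Write $\Lambda=\Lambda(S)$ and $H=H(S)$. The scale $k=0$ shows that $\Lambda\ge2/\Delta_x^2$ for every $x\in S$, so $H\le m\Lambda$. Let $i^*=\lceil\log_2(8\kappa'\Lambda)\rceil$. We first analyze the passes of one stage as if they were never broken off.

**Cost of a pass.** Let $X_k$ be the number of flat nodes flagged at scale $k$. By (F3), $|\mathcal L_k|\le9m+X_k$. We have $X_k\le21|\mathcal L_{k+1}|$ and $\mathbb E[X_k\mid\mathcal L_{k+1}]\le21\alpha|\mathcal L_{k+1}|$. In the $L^2$ norm, this gives
$$\|X_k\|_2\le21\sqrt\alpha\,\big\||\mathcal L_{k+1}|\big\|_2\le\tfrac12\big\||\mathcal L_{k+1}|\big\|_2.$$
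By induction, $\big\||\mathcal L_k|\big\|_2\le18m$ for all $k$.

Since $\sum_k1/\rho_k\le C\log\log K$, the tests in pass $i$ have expected cost at most $Cm2^i\log\log K\cdot\log(1/\alpha)$. The estimates cost at most $C2^i|\mathcal L_0|\log(2i|\mathcal L_0|)$. Using $t\log t\le t\log m+t^2/m$, their expected cost is at most $Cm2^i\log(2im)$. Hence passes $1,\dots,i^*$ have total expected cost at most
$$A:=Cm\kappa'\ell^2\Lambda.$$

**Pass $i^*$ finds $S$.** Let $x\in S$ and $k_0=\max\{1,\lfloor\log_2x\rfloor\}$. The node $(k_0,0)$ belongs to $\mathcal L_{k_0}$ and is near $x$. For $k<k_0$ we have $2^k\le x$. By (F2), the central window $B$ at scale $k$ satisfies
$$\frac{2^{i^*}}{\rho_k}\cdot\frac{R(B)}{|B|}\ge\frac{2^{i^*}R(x,2^k)}{8\rho_k2^k}\ge\frac{2^{i^*}}{8\Lambda}\ge\kappa'.$$
By (F1) and Lemma 5.3, $(0,x)\in\mathcal L_0$ for all $x\in S$, except with probability $N\bar k\alpha=1/2000$.

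All estimates in all passes are accurate, except with probability $\sum_i1/(100i^2)<1/60$. On these two events, $g_z\le\Delta_z$ for every $z$ at all times. Also $g_x\ge\Delta_x/2$ for $x\in S$ after pass $i^*$, because $2^{-i^*/2}\le\Delta_x/4$. From then on, the $N$ largest values satisfy $\sum g_z^{-2}\le4H$.

**Stopping.** Suppose that
$$2^r\ge100A\qquad\text{and}\qquad2^r\ge CH\log(8Nr^2/\delta).\tag{8}$$
By Markov's inequality, stage $r$ completes pass $i^*$ except with probability $1/100$. On the events above it then runs $\mathrm{Certify}_r$. So stage $r$, if reached, fails to stop with probability at most
$$\tfrac1{100}+\tfrac1{2000}+\tfrac1{60}+\tfrac1{16}<\tfrac18.$$

We have $H\log(8N)\le CA$. Moreover, $2^r\le CH\log r$ implies $r\le C\log(2H)$, and hence $2^r\le CH\ell\le CA$. So (8) holds for all $r$ with $2^r\ge C(A+H\log(1/\delta))$.

Let $r^*$ be the least such $r$. Stage $r$ costs at most $2^{r+1}$ samples, so
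$$\mathbb E[\tau]\le\sum_{r\ge1}2^{r+1}8^{-(r-r^*)_+}\le C2^{r^*}\le C\big(A+H\log(1/\delta)\big).\qquad\blacksquare$$

### E.2 Proposition 5.7

Index the term $(j,s)$ of $G(S)$ by the action $a=z_j-s+1$. This is a bijection onto $[z_N]$, under which $z_j$ is the first point of $S$ at or after $a$. For $x\in S$ and $1\le t\le x$, the term indexed by $a=x-t+1$ uses a window contained in $(x-t,x+t]$. Therefore, for every $s\le x$,
$$G(S)\ge\sum_{t=1}^s\frac1{R(x,t)}\ge\frac s{R(x,s)}.\tag{9}$$
Since $\rho_k\le C\log K$, part 1 follows.

Now let $\mu$ be monotone, and put $E(t)=\sum_{a\in(x-t,x+t]}(\mu_a-\mu_x)^2$. Then $E(t)/t$ is nondecreasing. The value $\mu_x$ is a median of the window, and a median is within one standard deviation of the mean. So $R(x,t)\le E(t)\le2R(x,t)$. For $t\le s$ this gives
$$\frac1{R(x,t)}\ge\frac s{2tR(x,s)}.$$
Take $s=2^k$ in (9). Since $\sum_{t\le2^k}1/t\ge(k+1)/2\ge\rho_k/2$, part 2 follows.

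Part 3 follows from $R(x,s)\ge\min\{s,s_x\}\Delta_x^2/2$, together with $\rho_k\le C\log K$ and $\rho_k2^k\le K$. $\blacksquare$

## F Proof of Theorem 5.8

Let $L=\lfloor K/N\rfloor$ and $M=\lceil N\log K\rceil$. For $K_0$ large enough, $L/(4M)\ge K^{1/4}$. Let $v^0$ have change points $L,2L,\dots,(N-2)L$, with levels alternating between $0$ and $1/2$. Consider the intervals
$$J=\big(jL+lw,\ jL+(l+1)w\big],$$
where $0\le j\le N-2$, $M\le l<2M$, and $w$ is a power of two with $2\le w\le L/(4M)$. They are disjoint, and each lies in $(jL,\,jL+L/2]$. Their number is $n\ge cNM\log K$.

Let $v^J$ be obtained from $v^0$ by adding $1/2$ on $J$. It is separated and has exactly $N$ change points.

**Each $v^J$ has small complexity.** A window containing $a$ actions at each of two means that differ by $1/2$ has $R\ge a/8$. We apply this to each change point $x$, for $s$ up to its distance $d$ from the previous change point or from $0$.

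- At a change point of $v^0$, we have $d\le L$ and $R(x,s)\ge s/16$.
- At the left end of $J$, we have $d\le2Mw$ and $R(x,s)\ge\min\{s,w\}/8$.
- At the right end of $J$, we have $d=w$ and $R(x,s)\ge s/8$.

Hence $G\le C(N\log K+M)$. Since $H=4N$ and $\delta\ge1/K$, we get $\Phi(v^J,N,\delta)\le CM$.

**Some $v^J$ is expensive.** Let $P_0$ and $P_J$ be the laws of the history up to round $\min\{\tau,n\}$ in $v^0$ and $v^J$. The intervals are disjoint, so (3) gives
$$\frac1n\sum_JD(P_0,P_J)\le\frac18.$$
The average of $\mathrm{TV}(P_0,P_J)$ is therefore at most $1/4$.

The events $E_J=\{\tau\le n,\ \hat{\underline x}_\tau=\underline x^*_{v^J}\}$ are disjoint. So some $J$ has $P_J(E_J)\le1/n+1/4\le1/2$. The policy is correct in $v^J$ with probability at least $3/4$, and hence $\mathbb P_{\pi,v^J}(\tau>n)\ge1/4$. We conclude that
$$\mathbb E_{\pi,v^J}[\tau]\ge\frac n4\ge c\,N\log K\cdot\Phi(v^J,N,\delta).\qquad\blacksquare$$
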